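# Lower Bounds for the Regret of Local Threshold Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A threshold policy is *local* if its choice between two thresholds depends only on the outcomes of the participants whom the two thresholds treat differently. The Empirical Welfare Maximizer (EWM) policy is local, and Crippa (2025) shows that its regret has order $n^{-2/3}$ and a squared Chernoff limit. This paper asks how much another local policy can gain. I consider one-parameter families with positive, finite Fisher information and nonzero welfare curvature. First, at almost every parameter value, the regret of a local policy is not $o_p(n^{-2/3})$. Next, I derive a lower bound on the tail of its regret whose leading exponent is that of Chernoff's distribution. Every sufficiently regular distribution with bounded outcomes belongs to a family in which EWM on centered outcomes attains this exponent, although a nonlocal policy has regret $O_p(1/n)$. In that family, EWM's asymptotic regret quantiles are optimal among local policies, constant included, as their level tends to one. Its asymptotic mean and median are optimal within a factor of four. A further bound covers policies that use outcomes in a shrinking band around the two thresholds.

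## 1 Introduction

Moving an eligibility cutoff affects few people. If the earnings limit for a training program rises from 3,100 to 3,600 dollars, the assignment changes only for applicants in that range. Whether the reform raises welfare depends on their treatment effects alone.

The Empirical Welfare Maximizer (EWM) policy reads an experiment in the same way: to compare two thresholds, it looks only at the participants between them. I call policies with this property *local*. The property survives many modifications of EWM, including fixed penalties, restriction to a grid, transformed outcomes, and random weights.

Crippa (2025) derives the asymptotic distribution of the EWM regret, which has order $n^{-2/3}$. His Smoothed Welfare Maximizer (SWM) policy reaches $n^{-4/5}$ under an additional smoothness condition, and he asks whether such results can be turned into optimality statements. On smooth distributions, EWM cannot be optimal among all policies. The SWM policy is not local, however, which leaves open how much can be gained without giving up locality.

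I study this question in a setting that is very favorable to the policymaker. The population distribution is known up to one parameter, the optimal threshold. The family has positive, finite Fisher information, and welfare has nonzero curvature at its maximum.

The first contribution is to show that locality alone forces the cube root. At almost every parameter value, the regret of a local policy is not $o_p(n^{-2/3})$, however smooth the family is. The policy need not maximize an objective function or be monotone in the outcomes.

The second and main contribution concerns the constant. Normalize the regret by $n^{-2/3}$ and by a scale determined by the curvature and the information. On average over the family, the normalized regret of any local policy exceeds $z^2$ with asymptotic probability at least

$$\exp\{-(z+8)^3/6\}.$$

Through every sufficiently regular distribution with bounded outcomes, I construct a family in which the corresponding probability for EWM, applied to centered outcomes, is $\exp\{-z^3/6+O(z)\}$. The tail exponent of Chernoff's distribution is therefore an efficiency bound for local policies. The match is exact only in the upper tail. For the mean and the median, my bounds leave a factor of four.

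Finally, I consider policies that may use outcomes up to a distance $\rho_n$ from the two thresholds. When $n^{-1/3}\ll\rho_n\ll1$, I bound their regret distribution by a multiple of $\chi^2_1/(n\rho_n)$, the form that Crippa obtains for undersmoothed SWM.

### 1.1 Related Literature

This paper belongs to the literature on statistical treatment choice (Manski, 2004; Kitagawa and Tetenov, 2018; Athey and Wager, 2021). The closest lower bounds are the minimax results under margin conditions of Massart and Nédélec (2006) and Kitagawa and Tetenov (2018), which include the rate $n^{-2/3}$. Cator (2011) proves a related rate optimality for isotonic regression. Those results cover all procedures, but they use nonparametric families and do not identify constants. Smoothness permits faster rates (Horowitz, 1992; Audibert and Tsybakov, 2007). My bounds restrict the policy instead, and they hold almost everywhere in a fixed one-parameter family. Samworth (2012) gives a precedent for exact regret constants within a restricted class, namely weighted nearest neighbor classifiers.

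The limit law of EWM originates with Chernoff (1964) and Kim and Pollard (1990). Its tail was derived by Groeneboom (1989), and Han and Kato (2022) study the accuracy of Chernoff approximations. I know of no earlier result that identifies this tail as an efficiency bound. The idea of measuring efficiency by tail exponents is due to Bahadur (1960).

Locality is a sample version of the independence of unconcerned individuals in welfare economics (Fleming, 1952). In probability, Samorodnitsky and Shen (2013) and Vidmar and Warren (2024) study random locations with related restriction properties.

The proofs borrow several ideas. The comparison of adjacent hypotheses follows Ziv and Zakai (1969), and the passage to almost every parameter follows Le Cam (1953) and Bahadur (1964). The main construction combines a sequential change of measure with a discrete form of Riesz's rising sun argument.

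Section 2 defines locality. Section 3 states the lower bounds, and Section 4 compares them with the EWM policy. Section 5 concludes. Proofs are in the Appendix.

## 2 Overview of the Problem

Let $Y_0,Y_1$ be potential outcomes and $X$ a scalar index with density $f$. A threshold $t$ in a compact interval $\mathcal T$ has welfare and regret

$$W(t)=\mathbb E[Y_1\mathbf 1\{X>t\}+Y_0\mathbf 1\{X\le t\}],\qquad \mathcal R(t)=W(t^*)-W(t),$$

where $t^*$ maximizes $W$ on $\mathcal T$. The policymaker observes an i.i.d. experimental sample $(Y_i,D_i,X_i)_{i\le n}$ with known propensity score $p(x)$. Define

$$\Gamma_i=\frac{D_iY_i}{p(X_i)}-\frac{(1-D_i)Y_i}{1-p(X_i)}.$$

The EWM policy $\hat t^e_n$ is the smallest maximizer of $\sum_i\Gamma_i\mathbf 1\{X_i>t\}$ on $\mathcal T$. The SWM policy $\hat t^s_n$ replaces the indicator by $k((X_i-t)/\sigma_n)$, for a smooth function $k$.

Write $\tau(x)=\mathbb E[Y_1-Y_0\mid X=x]$ and

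$$H=f(t^*)\tau'(t^*),\qquad K=f(t^*)\left(\frac{\mathbb E[Y_1^2\mid X=t^*]}{p(t^*)}+\frac{\mathbb E[Y_0^2\mid X=t^*]}{1-p(t^*)}\right).$$

Suppose that outcomes are bounded and continuously distributed, that $p$ is bounded away from zero and one, and that $t^*$ is unique and interior with $H>0$. Suppose also that, near $t^*$, the functions $f$ and $\tau$ are continuously differentiable, while $p$ and the conditional second moments are continuous. Then Crippa (2025, Corollary 2.1) gives

$$n^{2/3}\mathcal R(\hat t^e_n)\to^d\frac12\Big(\frac{K^2}{H}\Big)^{1/3}\zeta^2,\qquad \zeta=2^{2/3}\Big|\arg\max_r\,(B(r)-r^2)\Big|,\tag{1}$$

where $B$ is a two-sided standard Brownian motion. By Groeneboom (1989, Corollary 3.4),

$$\log\Pr(\zeta>z)=-z^3/6+O(z)\quad\text{as }z\to\infty.\tag{2}$$

A general policy is a measurable map into $\mathcal T$ from the sample and an independent uniform variable $U$. I call $((X_i,D_i)_{i\le n},U)$ the *design*. For a fixed design, $\hat t_n(y)$ denotes the threshold chosen at the outcome vector $y\in\mathbb R^n$.

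**Definition 1** (Reach and locality). A policy has *reach* $\rho_n\ge0$ if, for almost every design and all $y,y'$,

$$\hat t_n(y)<\hat t_n(y')\ \Longrightarrow\ y_i\ne y_i'\ \text{ for some $i$ with }\ \hat t_n(y)-\rho_n<X_i\le\hat t_n(y')+\rho_n.$$

It is *local* if it has reach zero.

Under a local policy, a revision of the outcome data can move the threshold only if it revises the outcome of someone whose assignment changes.

EWM is local. If it chooses $t$ at $y$ and $t'>t$ at $y'$, the sum of the scores with $X_i\in(t,t']$ is nonnegative at $y$ and negative at $y'$. The same argument covers the smallest maximizer, over a finite set, of

$$\sum_i\phi_i(Y_i)\mathbf 1\{X_i>t\}-\operatorname{pen}(t),$$

where the set, the functions $\phi_i$, and the penalty may depend on the design. Examples include winsorized scores, bootstrap weights, and Gibbs draws, which correspond to Gumbel penalties. Likewise, SWM has reach $\sigma_n$ when $k'$ is supported on $[-1,1]$.

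Additivity is not required. Order the participants by index, set $S_0=0$ and $S_i=F_i(S_{i-1},Y_i)$, and treat those after the last zero of $S$. If each $F_i$ is nonnegative and nondecreasing in its first argument, this policy is local. Indeed, if the state stays positive along a stretch of outcomes when started from zero, it stays positive from any other starting value.

**Remark 1** (Scope of locality). A local policy may be tailored to the family of distributions, and it may use any regression adjustment fixed in advance. Tuning a penalty or an adjustment on the outcomes generally breaks locality.

## 3 Formal Results

Let $\Theta\subset\mathcal T$ be an open interval. The policymaker knows that the population distribution belongs to a family $\{P_\theta:\theta\in\Theta\}$.

**Assumption 1** (One-parameter family).

**1.1** (Common experiment) Outcomes are integrable, $Y=DY_1+(1-D)Y_0$, and $D\perp(Y_0,Y_1)\mid X$. The functions $f$ and $p$ do not depend on $\theta$ and are continuous on $\Theta$. The propensity score is bounded away from zero and one.

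**1.2** (Curvature) Under $P_\theta$, the unique optimal threshold is $\theta$. As $t\to\theta$, $\mathcal R(t)=\frac12H(\theta)(t-\theta)^2(1+o(1))$, with $H(\theta)>0$.

**1.3** (Information) Given $(X,D)=(x,d)$, the outcome has a jointly measurable density $q_\theta(\cdot\mid x,d)$ with respect to a fixed $\sigma$-finite measure. For $(\theta,x)\in\Theta^2$, its square root is differentiable in $\theta$ as an element of $L^2$. The square root and its derivative are $L^2$-continuous in $(\theta,x)$. With $I_d(\theta)=4\|\partial_\theta\sqrt{q_\theta(\cdot\mid x,d)}\|^2$ evaluated at $x=\theta$,

$$\mathcal I(\theta)=f(\theta)\big[p(\theta)I_1(\theta)+(1-p(\theta))I_0(\theta)\big]>0.$$

Assumption 1.1 makes the design uninformative about $\theta$. Assumption 1.2 corresponds to Crippa's requirement that the conditional treatment effect is not flat. Assumption 1.3 is the usual regularity condition for parametric models, and it allows discrete outcomes. The quantity $\mathcal I(\theta)$ is the information per observation and per unit of the index at the optimal threshold. Define

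$$K^*(\theta)=\frac{H(\theta)^2}{\mathcal I(\theta)},\qquad c(\theta)=\frac12\Big(\frac{K^*(\theta)^2}{H(\theta)}\Big)^{1/3}.$$

When $K=K^*$, the limit in (1) is $c(\theta)\zeta^2$. Below, $\pi$ is any probability density on $\Theta$, and $\Phi$ is the standard normal distribution function.

### 3.1 Local Policies

#### 3.1.1 Rate of Convergence

The first result also allows a reach of order $n^{-1/3}$.

**Theorem 1.** *Under Assumption 1, let $\hat t_n$ have reach $\rho n^{-1/3}$ for some $\rho\ge0$. For every $\pi$, every $z>0$, and every integer $m\ge2$,*

$$\liminf_{n}\int P_\theta\big(n^{2/3}\mathcal R(\hat t_n)>c(\theta)z^2\big)\pi(\theta)\,d\theta\ \ge\ \frac{2(m-1)}{m}\int\Phi\Big(-z\sqrt{2mz+2\rho\,\mathcal I(\theta)^{1/3}}\Big)\pi(\theta)\,d\theta.$$

Since $\pi$ is arbitrary, the theorem gives a minimax bound on every subinterval of $\Theta$. It also gives a pointwise statement.

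**Corollary 1.1.** *Under the conditions of Theorem 1, for almost every $\theta$,*

$$\lim_{\varepsilon\downarrow0}\ \limsup_{n}\ P_\theta\big(n^{2/3}\mathcal R(\hat t_n)>\varepsilon\big)=1.$$

An exceptional set is unavoidable, because a constant policy is local and has zero regret at one parameter value.

The intuition is that a precise local policy discards most of the sample. If it locates the threshold within $\delta$, it must separate thresholds about $\delta$ apart using about $n\delta$ participants. Each contributes information of order $\delta^2$, so $n\delta^3$ cannot vanish.

#### 3.1.2 Tail of the Regret Distribution

For local policies and large $z$, Theorem 1 gives the exponent $2z^3$, twelve times the one in (2). The main theorem closes this gap.

**Theorem 2.** *Under Assumption 1, let $\hat t_n$ be local. For every $\pi$ and every $z>0$,*

$$\liminf_{n}\int P_\theta\big(n^{2/3}\mathcal R(\hat t_n)>c(\theta)z^2\big)\pi(\theta)\,d\theta\ \ge\ \exp\Big\{-\frac{(z+8)^3}{6}\Big\}.$$

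To see where $1/6$ comes from, measure the index from the true threshold in units of $(n\mathcal I)^{-1/3}$. Draw the outcomes near position $x$ from the member of the family whose optimal threshold is $x$. Each such stretch can make a local policy move past it, and outcomes further to the right cannot undo the move. Carrying the policy to $z$ costs $\frac12\int_0^zx^2dx=z^3/6$ in Kullback–Leibler divergence.

The difficulty is that an arbitrary policy can be biased, can jump, and can resist errors at some locations. The proof finds a starting point and a direction for which these features do not raise the leading cost.

**Corollary 2.1.** *Under the conditions of Theorem 2, the following holds for almost every $\theta$. If $n^{2/3}\mathcal R(\hat t_n)$ converges in distribution under $P_\theta$, then for all $\alpha\in(0,1)$ the $(1-\alpha)$-quantile $Q_\theta(\alpha)$ of the limit satisfies*

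$$Q_\theta(\alpha)\ \ge\ c(\theta)\Big([6\log(1/\alpha)]^{1/3}-8\Big)_+^2.$$

The number 8 is not optimized. At conventional quantile levels, Theorem 1 gives the better numerical bound.

### 3.2 Policies with Longer Reach

Theorem 1 shows that a faster rate requires a reach of larger order than $n^{-1/3}$. The next result limits the gain.

**Theorem 3.** *Under Assumption 1, let $\hat t_n$ have reach $\rho_n$, where $\rho_n\to0$ and $n\rho_n^3\to\infty$. For every $\pi$ and every $z>0$,*

$$\liminf_n\int P_\theta\Big(n\rho_n\mathcal R(\hat t_n)>\frac{K^*(\theta)}{4H(\theta)}z^2\Big)\pi(\theta)\,d\theta\ \ge\ \Pr(\chi_1^2>z^2).$$

In particular, a policy with reach $o(n^{-1/5})$ can have regret $O_p(n^{-4/5})$ only on a null set of parameters.

For comparison, take a second-order kernel with $n\sigma_n^5\to0$ and $n\sigma_n^4/\log n\to\infty$. Under his smoothness and kernel conditions, Crippa (2025, Corollary 4.1) obtains

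$$n\sigma_n\mathcal R(\hat t^s_n)\to^d\frac{\alpha_2K}{2H}\chi_1^2,\qquad\alpha_2=\int(k')^2.$$

Among smooth symmetric densities $k'$ on $[-1,1]$, the infimum of $\alpha_2$ is $1/2$. Whenever his result applies with $K=K^*$, Theorem 3 is therefore sharp at every quantile.

## 4 A Least Favorable Family

This section shows that $K=K^*$ can be arranged in a family passing through any sufficiently regular distribution $P$.

**Assumption 2** (Baseline distribution).

**2.1** (Experiment) Treatment is randomized as in Assumption 1.1, with $p$ bounded away from zero and one. Outcomes are bounded and have conditional Lebesgue densities $q(\cdot\mid x,d)$.

**2.2** (Optimal threshold) The maximizer $t^*$ is unique and interior to $\mathcal T$, with $f(t^*)>0$ and $\tau'(t^*)>0$.

**2.3** (Smoothness) Near $t^*$, the functions $f$, $p$, and $x\mapsto q(\cdot\mid x,d)\in L^1$ are continuously differentiable.

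**Theorem 4.** *Under Assumption 2, there is a family satisfying Assumption 1 whose member $P_{t^*}$ generates the same data as $P$, and for which:*

1. *$K^*(\theta)=f(\theta)\left(\dfrac{\operatorname{Var}_\theta(Y_1\mid X=\theta)}{p(\theta)}+\dfrac{\operatorname{Var}_\theta(Y_0\mid X=\theta)}{1-p(\theta)}\right)$;*
2. *for a fixed function $\mu$, the EWM policy applied to $Y-\mu(X)$ is local and satisfies $n^{2/3}\mathcal R\to^d c(\theta)\zeta^2$ under every $P_\theta$;*
3. *some policy has regret $O_p(1/n)$ under every $P_\theta$.*

Centering is the familiar regression adjustment, and it replaces the second moments in $K$ by variances. Part 3 shows that the slow rate in this family is due to locality. Write $Q_\theta^e(\alpha)$ for the $(1-\alpha)$-quantile of the limit in part 2.

**Corollary 4.1.** *In the family of Theorem 4, let $\hat t_n$ be local. For almost every $\theta$ at which $n^{2/3}\mathcal R(\hat t_n)$ converges in distribution,*

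$$\liminf_{\alpha\downarrow0}\ \frac{Q_\theta(\alpha)}{Q^e_\theta(\alpha)}\ \ge\ 1.$$

*Moreover, the limit has mean at least $0.167\,c(\theta)$ and median at least $0.081\,c(\theta)$.*

The table reports these bounds in units of $c(\theta)$. The EWM mean and median use the numerical values of Groeneboom and Wellner (2001).

| Feature of the limiting regret | Lower bound for local policies | Centered EWM | Ratio |
|---|---|---|---|
| Mean | $0.167$ | $0.664$ | above $1/4$ |
| Median | $0.081$ | $0.315$ | above $1/4$ |
| $(1-\alpha)$-quantile as $\alpha\downarrow0$ | $\sim[6\log(1/\alpha)]^{2/3}$ | $\sim[6\log(1/\alpha)]^{2/3}$ | tends to $1$ |

## 5 Conclusion

I studied policies that compare two thresholds using only the participants between them. In regular one-parameter families, this restriction forces regret of order at least $n^{-2/3}$ at almost every parameter value. In the families of Section 4, centered EWM also has the best tail exponent that a local policy can achieve. The faster rate of SWM thus depends on its use of participants whose assignment is not at stake.

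Three questions remain open. First, I have not shown that $c(\theta)\zeta^2$ is optimal at every quantile, so a local policy might still improve the mean or the median by a bounded factor. Second, locality has a natural definition for linear index policies, but the proof of Theorem 2 relies on the ordering of thresholds. Lastly, the design here does not respond to outcomes, and adaptive experiments would need a different formulation.

## Appendix: Proofs

### Lemmas

All integrands in Theorems 1–3 are nonnegative, so it suffices to consider $\pi$ supported on a compact interval $\Theta_0\subset\Theta$.

Each proof chooses a sequence $\delta_n\to0$ and a continuous function $\gamma>0$ on $\Theta$. Let $\psi$ be an increasing $C^1$ diffeomorphism of $\mathbb R$ with $\psi'=1/\gamma$ near $\Theta_0$. For $\theta\in\Theta_0$, define

$$d_n=\gamma(\theta)\delta_n,\qquad \xi(x)=\frac{\psi(x)-\psi(\theta)}{\delta_n},\qquad \theta_v=\xi^{-1}(v),\qquad T=\xi(\hat t_n).$$

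For fixed $v$, we have $\theta_v=\theta+vd_n+o(d_n)$. Participants are indexed by $u$, and $\xi_u=\xi(X_u)$.

Let $\mathbf P_v$ be the law of the outcome vector under $P_{\theta_v}$ given the design. It is a product measure, and conditional probabilities under it are always defined by integrating out the remaining coordinates. The symbols $o_p$ and $O_p$ refer here to the design, whose law does not depend on the parameter.

**Lemma 1.** *Let $\mathcal V\subset\mathbb R$ be finite, $z'>z>0$, and $\beta\ge0$ measurable. Suppose that, for every $\theta\in\Theta_0$,*

$$\liminf_n\frac1{|\mathcal V|}\sum_{v\in\mathcal V}P_{\theta_v}(|T-v|\ge z')\ge\beta(\theta).$$

*Then $\liminf_n\int P_\theta\big(\mathcal R(\hat t_n)>\frac12H(\theta)d_n^2z^2\big)\pi(\theta)\,d\theta\ge\int\beta\pi$.*

*Proof.* Put $e_n(\theta)=P_\theta(|\psi(\hat t_n)-\psi(\theta)|\ge z'\delta_n)$. The probabilities in the hypothesis equal $e_n(\theta_v)$.

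In the variable $\psi(\theta)$, the map $\theta\mapsto\theta_v$ is a translation by $v\delta_n$. Translation is continuous in $L^1$ and $0\le e_n\le1$, so $\int[e_n(\theta_v)-e_n(\theta)]\pi(\theta)\,d\theta\to0$. Fatou's lemma then gives $\liminf\int e_n\pi\ge\int\beta\pi$.

Fix $\theta$. Welfare is continuous on the compact set $\mathcal T$. By Assumption 1.2, for all large $n$, the event defining $e_n(\theta)$ implies $\mathcal R(\hat t_n)>\frac12H(\theta)d_n^2z^2$. Dominated convergence completes the proof. ∎

**Lemma 2.** *Fix $\theta\in\Theta$ and $\varepsilon>0$. Write $q'=q_{\theta'}(\cdot\mid x,d)$ and $q''=q_{\theta''}(\cdot\mid x,d)$. As $(x,\theta',\theta'')\to(\theta,\theta,\theta)$,*

$$h^2(q',q''):=\int(\sqrt{q''}-\sqrt{q'})^2=\big(\tfrac14I_d(\theta)+o(1)\big)(\theta''-\theta')^2,\tag{3}$$

$$\int_{|\sqrt{q''}-\sqrt{q'}|>\varepsilon\sqrt{q'}}(\sqrt{q''}-\sqrt{q'})^2=o\big((\theta''-\theta')^2\big).\tag{4}$$

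*If intervals $J_n$ shrink to $\theta$ and $n|J_n|\to\infty$, they contain $O_p(n|J_n|)$ participants, and*

$$\sum_{u:X_u\in J_n}I_{D_u}(\theta)=n|J_n|\big(\mathcal I(\theta)+o_p(1)\big).\tag{5}$$

*Proof.* Let $\varphi$ be the $L^2$ derivative in Assumption 1.3 at parameter $\theta$ and $x=\theta$. The quotient $(\sqrt{q''}-\sqrt{q'})/(\theta''-\theta')$ is an average of derivatives, so it converges to $\varphi$ in $L^2$. This gives (3).

Where $q_\theta(\cdot\mid\theta,d)=0$, the right difference quotients are nonnegative and the left ones are nonpositive. Hence $\varphi=0$ almost everywhere on that set. Every sequence has a subsequence along which $q'$ and $q''$ converge almost everywhere to $q_\theta(\cdot\mid\theta,d)$. Along it, the indicator of the region in (4) tends to zero almost everywhere on $\{\varphi\neq0\}$, which gives (4).

The remaining claims follow from Chebyshev's inequality and the continuity of $f$ and $p$. ∎

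### Theorem 1

Take $\delta_n=n^{-1/3}$ and $\gamma=\mathcal I^{-1/3}$. Then $n\mathcal I(\theta)d_n^3=1$ and $\frac12H(\theta)d_n^2=c(\theta)n^{-2/3}$.

Fix $z'>z$, and put $v_j=2z'j$ for $j=1,\dots,m$. Let $J_n$ be the interval $\xi^{-1}[z',(2m+1)z']$, enlarged on each side by the reach $\rho_n$. Given the design, let $y_J$ be the outcomes of the participants in $J_n$, let $p_j$ be their density under $\mathbf P_{v_j}$, and set

$$\phi_j(y_J)=\mathbf P_{v_j}(|T-v_j|<z'\mid y_J).$$

Suppose two of the $\phi_j$ were positive at the same $y_J$. Then two outcome vectors agreeing on $J_n$ would give different values of $T$ in $(z',(2m+1)z')$, contradicting Definition 1. Hence $\sum_j\phi_j\le1$, and

$$\sum_{j=1}^m\mathbf P_{v_j}(|T-v_j|<z')\le\int\max_jp_j\le1+\sum_{j=1}^{m-1}\int(p_{j+1}-p_j)_+.\tag{6}$$

I use the following criterion of Oosterhoff and van Zwet (1979) for two sequences of product measures. Suppose the sum of the coordinatewise $h^2$ tends to $r^2/4$, and the sum of the integrals in (4) tends to zero for every $\varepsilon>0$. Then the log likelihood ratio converges to $N(-r^2/2,r^2)$ under the first sequence. Consequently, the total variation distance tends to $1-2\Phi(-r/2)$.

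By Lemma 2, these conditions hold in probability for $p_j$ and $p_{j+1}$, with

$$r^2=\lim_n\ n\mathcal I(\theta)(2z'd_n)^2(2mz'd_n+2\rho_n).\tag{7}$$

By the subsequence principle, each integral in the last sum in (6) tends to $1-2\Phi(-r/2)$ in probability. Averaging over the design gives

$$\liminf_n\frac1m\sum_jP_{\theta_{v_j}}(|T-v_j|\ge z')\ge\frac{2(m-1)}m\Phi(-r/2).\tag{8}$$

For $\rho_n=\rho n^{-1/3}$, we have $r/2=z'\sqrt{2mz'+2\rho\mathcal I(\theta)^{1/3}}$. Apply Lemma 1 and let $z'\downarrow z$. ∎

### Corollary 1.1

Suppose functions $e_n,\beta$ with values in $[0,1]$ satisfy $\liminf\int e_n\pi\ge\int\beta\pi$ for every $\pi$. Then

$$\limsup_n e_n\ge\beta\quad\text{almost everywhere.}\tag{9}$$

Otherwise, taking $\pi$ uniform on the set where (9) fails would contradict the reverse Fatou lemma. Apply (9) to Theorem 1 for all rational $z$ and all $m$. Then let $z\downarrow0$, followed by $m\to\infty$. ∎

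### Theorem 2

The proof rests on a finite-sample construction. For an integer $m\ge1$, put $w=2m+1$. Let $\mathcal A_m$ be the finite set of sums of at most $w+1$ indicators of closed intervals with integer endpoints in $[-3m-1,3m+1]$. Drawing an outcome *at level $j$* means drawing it from its marginal under $\mathbf P_j$.

**Lemma 3.** *Fix a design at which the policy is local. Suppose $\mathbf P_j(|T-j|>m)\le1/8$ for all integers $|j|\le w$. Then there are an integer $|i|\le w$, a function $a\in\mathcal A_m$, and a law $\mathbf Q$ for the outcomes such that:*

1. *$\mathbf Q$ draws the outcomes one at a time in a fixed order. Participant $u$ is drawn at an integer level $j_u\in[-w,w]$ determined by the earlier outcomes, and $|j_u-i|\le a(\xi_u)$.*
2. *$\int a^2\le(m+3)^3/3$.*
3. *$\mathbf Q(|T-i|>m)\ge e^{-4(m+1)}$.*

*Proof.* **Step 1: the direction.** Let $\lambda_j$ be a median of $T$ under $\mathbf P_j$, and put $e_j=\lambda_j-j$. Choose $k'\in\{-w,\dots,w+1\}$ to maximize $\sum_{-w\le j<k'}e_j$. If $k'\ge1$, then $k=k'-1$ satisfies

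$$0\le k\le w,\qquad\sum_{j=r}^ke_j\ge0\quad\text{for all }-w\le r\le k.\tag{10}$$

If $k'\le0$, then $\sum_{j=k'}^re_j\le0$ for all $k'\le r\le w$. In that case, reverse the signs of $T$, of the positions $\xi_u$, and of the level labels. This gives (10) with $k=-k'$. The statement of the lemma is invariant under the reflection, so assume (10).

Number the participants by increasing position. Let $b(x)$ count those with $\xi_u\le x$, or those with $\xi_u<x$ if the reflection was made. In both cases $b$ is nondecreasing, $u\le b(x)$ implies $\xi_u\le x$, and $u>b(x)$ implies $\xi_u\ge x$. Locality reads

$$T(y)<T(y')\ \Longrightarrow\ y_u\ne y'_u\ \text{ for some }\ b(T(y))<u\le b(T(y')).\tag{11}$$

**Step 2: the starting level.** Choose $\nu_j$ with $\mathbf P_j(T\le\nu_j)\ge3/4$ and $\mathbf P_j(T\ge\nu_j)\ge1/4$. By hypothesis, $\lambda_j$ and $\nu_j$ lie in $[j-m,j+m]$. Moreover,

$$\mathbf P_j(\lambda_j\le T\le\nu_j)\ge\tfrac14,\qquad\mathbf P_j(\nu_j\le T\le j+m)\ge\tfrac18.$$

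Let $l$ maximize $\nu_l$ over $-w\le l\le k$. On the event $\nu_l\le T\le l+m$, the integer $\lceil T\rceil$ takes at most $w$ values. So there is an integer $N$ with

$$\nu_l\le N\le l+m,\qquad\mathbf P_l(N-1<T\le N)\ge\frac1{8w}.$$

Set $i=N-m-1$. Since $k-m\le\nu_k\le N\le l+m$,

$$-w\le k-w\le i<l\le k.$$

Define $A_j=[\lambda_j,\nu_j]$ for $i\le j<l$, and $A_l=(N-1,N]$. All these sets lie in $(-\infty,N]$.

**Step 3: the law $\mathbf Q$.** Draw the outcomes in order, in stages $j=i,\dots,l$. Suppose stage $j$ starts after $s=s_{j-1}\le b(N)$ outcomes have been drawn, where $s_{i-1}=0$. For $s\le r\le b(N)$, define

$$\chi_r(y_{s+1},\dots,y_r)=\mathbf P_j\big(T\in A_j,\ \max\{s,b(T)\}=r\ \big|\ y_{s+1},\dots,y_r\big).$$

Draw at level $j$ until the first $r\ge s$ with $\chi_r>0$, and set $s_j=r$. The stage may be empty. If no such $r\le b(N)$ occurs, the stage fails. After a failure, or after stage $l$, draw all remaining outcomes at level $i$.

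Under $\mathbf P_j$, the event $\{T\in A_j,\ \max\{s,b(T)\}=r,\ \chi_r=0\}$ is null for each $r$. Hence some $\chi_r$ is positive with $\mathbf P_j$-probability at least $\mathbf P_j(T\in A_j)$. This event involves only coordinates after $s$, which stage $j$ draws as under $\mathbf P_j$ until it stops. Given the past, stage $j$ therefore succeeds with probability at least $\mathbf P_j(T\in A_j)$. Since $l-i\le w$, all stages succeed with probability at least

$$4^{-w}/(8w)\ge e^{-4(m+1)}.$$

**Step 4: success forces an error.** Let $y$ be the completed outcome vector. If stage $j$ succeeds, positivity of $\chi_{s_j}$ provides a vector $y^j$ that agrees with $y$ on $(s_{j-1},s_j]$ and satisfies

$$T(y^j)\in A_j,\qquad s_j=\max\{s_{j-1},b(T(y^j))\}.\tag{12}$$

Suppose all stages succeed, and assume inductively that $b(T(y))\ge s_{j-1}$. This is trivial for $j=i$. If $T(y)<T(y^j)$, the participants in (11) all lie in $(s_{j-1},s_j]$, where $y$ and $y^j$ agree. That is a contradiction. Thus $T(y)\ge T(y^j)$, and (12) gives $b(T(y))\ge s_j$.

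At $j=l$, this yields $T(y)>N-1=i+m$, which proves part 3.

**Step 5: the cost.** For $i\le j\le k$, let $L_j=[\lfloor\max_{i\le r\le j}\lambda_r\rfloor,\,N]$. These intervals are nested, and they are nonempty because $\lambda_r\le\nu_r\le\nu_l\le N$. Put $a=\sum_{j=i}^k\mathbf 1_{L_j}\in\mathcal A_m$.

A participant $u$ drawn in stage $j$ has $u\le b(N)$. By (12), also $u>s_r\ge b(\lambda_r)$ for every $i\le r<j$. Hence $\xi_u\in L_r$ for all such $r$, and $j-i\le a(\xi_u)$. This proves part 1.

By nesting, $a^2=\sum_{j=i}^k(2(j-i)+1)\mathbf 1_{L_j}$. Also $|L_j|\le N+1-\lambda_j=m+2-(j-i)-e_j$. Therefore

$$\int a^2\le\sum_{r=0}^{k-i}(2r+1)(m+2-r)-\sum_{j=i}^k\big(2(j-i)+1\big)e_j.$$

The second sum equals $\sum_{j=i}^ke_j+2\sum_{r=i+1}^k\sum_{j=r}^ke_j$, which is nonnegative by (10). The first sum is at most

$$\sum_{r=0}^{m+1}(2r+1)(m+2-r)=\sum_{r=1}^{m+2}r^2\le\frac{(m+3)^3}3.$$

This proves part 2. ∎

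*Proof of Theorem 2.* Use the same $\delta_n$ and $\gamma$ as in Theorem 1. Fix $\theta\in\Theta_0$, and put $m=\lfloor z\rfloor+1$ and $M=m+3$. I claim that, with design probability tending to one,

$$\max_{|j|\le w}\mathbf P_j(|T-j|>m)\ge\exp\{-(m+6.5)^3/6\}.\tag{13}$$

This is immediate if the maximum exceeds $1/8$. Otherwise, take $i$, $a$, and $\mathbf Q$ from Lemma 3, and let $E=\{|T-i|>m\}$.

Write $q_{u,j}$ for the density of participant $u$ at level $j$, and set

$$\bar h_u^2=\max\{h^2(q_{u,i},q_{u,j}):|j|\le w,\ |j-i|\le a(\xi_u)\}.$$

By (3), (5), and $n\mathcal I(\theta)d_n^3=1$,

$$\sum_u\bar h_u^2\le\frac14\int a^2+o_p(1)\le\frac{M^3}{12}+o_p(1).\tag{14}$$

The remainder is uniform in $(i,a)$, which ranges over a fixed finite set.

Fix $\varepsilon>0$. Let $G$ be the event that $\sqrt{q_{u,j_u}(y_u)}\le(1+\varepsilon)\sqrt{q_{u,i}(y_u)}$ for every $u$. Where this inequality fails,

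$$q_{u,j_u}\le(1+1/\varepsilon)^2(\sqrt{q_{u,j_u}}-\sqrt{q_{u,i}})^2.$$

Only $O_p(nd_n)$ participants can have $j_u\ne i$. Hence (4) and a union bound give $\mathbf Q(G^c)=O_p(nd_n)\,o(d_n^2)=o_p(1)$, uniformly over the laws allowed by Lemma 3. With design probability tending to one, it follows that

$$\mathbf Q(E\cap G)\ge e^{-4M}.\tag{15}$$

Put $g_u=\sqrt{q_{u,j_u}(y_u)/q_{u,i}(y_u)}-1$. On $G$, the law $\mathbf Q$ has density $\prod_u(1+g_u)^2$ with respect to $\mathbf P_i$. For $\kappa>1$ and $g\ge-1$, Taylor's theorem gives

$$(1+g)^{2\kappa}\mathbf 1\{g\le\varepsilon\}\le1+2\kappa g+\kappa(2\kappa-1)(1+\varepsilon)^{2\kappa-2}g^2.$$

Under $\mathbf P_i$ and given the earlier outcomes, $g_u$ has mean $-h^2/2$ and second moment at most $h^2$, where $h^2=h^2(q_{u,i},q_{u,j_u})\le\bar h_u^2$. Iterated conditioning yields

$$\mathbf E_i\Big[\mathbf 1_G\prod_u(1+g_u)^{2\kappa}\Big]\le\exp\Big(C_\varepsilon\sum_u\bar h_u^2\Big),\qquad C_\varepsilon=\kappa(2\kappa-1)(1+\varepsilon)^{2\kappa-2}-\kappa.$$

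By Hölder's inequality,

$$\mathbf Q(E\cap G)\le\mathbf P_i(E)^{1-1/\kappa}\exp\Big(\frac{C_\varepsilon}{\kappa}\sum_u\bar h_u^2\Big).$$

Combining this with (14) and (15),

$$-\log\mathbf P_i(E)\le\frac{4M\kappa}{\kappa-1}+\frac{C_\varepsilon}{\kappa-1}\Big(\frac{M^3}{12}+o_p(1)\Big).$$

Choose $\kappa=1+5/M$. As $\varepsilon\downarrow0$, $C_\varepsilon\to2\kappa(\kappa-1)$, and the deterministic part of the right side tends to

$$\frac{M(M+5)(M+24/5)}6\le\frac{(M+10/3)^3}6<\frac{(m+6.5)^3}6,$$

by the arithmetic–geometric mean inequality. A small fixed $\varepsilon$ therefore proves (13).

There are $4m+3$ levels, and $\log(4m+3)\le[(m+7)^3-(m+6.5)^3]/6$. Averaging (13) over the design gives

$$\liminf_n\frac1{4m+3}\sum_{|j|\le w}P_{\theta_j}(|T-j|>m)\ge\exp\{-(m+7)^3/6\}.$$

Since $z<m\le z+1$, Lemma 1 with $z'=m$ completes the proof. ∎

### Corollary 2.1

Apply (9) to Theorem 2 for all rational $z>0$. By the portmanteau theorem, the limit law gives mass at least $\exp\{-(z+8)^3/6\}$ to $[c(\theta)z^2,\infty)$. This exceeds $\alpha$ when $z<[6\log(1/\alpha)]^{1/3}-8$, so $Q_\theta(\alpha)\ge c(\theta)z^2$ for every such rational $z$. ∎

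### Theorem 3

Repeat the proof of Theorem 1 with $\delta_n=(2n\rho_n)^{-1/2}$ and $\gamma=\mathcal I^{-1/2}$. Since $n\rho_n^3\to\infty$, we have $d_n/\rho_n\to0$, and (7) gives $r=2z'$. Also

$$\tfrac12H(\theta)d_n^2=\frac{K^*(\theta)}{4H(\theta)n\rho_n}.$$

By (8) and Lemma 1, the limit inferior in the theorem is at least $2(1-1/m)\Phi(-z')$. Let $z'\downarrow z$ and $m\to\infty$. ∎

### Theorem 4

Put $\omega_1(x)=1/p(x)$ and $\omega_0(x)=-1/(1-p(x))$. For $\eta$ near zero, keep $f$ and $p$ fixed. Let $Y_0$ and $Y_1$ be independent given $X=x$, with densities proportional to

$$q(y\mid x,d)\exp\{-\eta\,\omega_d(x)y\}.$$

Write $\mu_d(\eta,x)$ and $\sigma^2_d(\eta,x)$ for their conditional means and variances. Let $\tau=\mu_1-\mu_0$ and $V=\sigma_1^2/p+\sigma_0^2/(1-p)$. The function $V$ is positive and bounded, and $\partial_\eta\tau=-V$. By Assumption 2.3 and bounded outcomes, $\tau$ is continuously differentiable near $(0,t^*)$.

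Since $\tau(0,t^*)=0$ and $\partial_x\tau(0,t^*)>0$, the implicit function theorem gives a unique nearby zero $\theta(\eta)$ of $\tau(\eta,\cdot)$, with $\theta'=V/\partial_x\tau>0$. Near $t^*$, welfare has derivative $-f\tau$, and on $\mathcal T$ it converges uniformly to $W$ as $\eta\to0$. Hence $\theta(\eta)$ is the unique optimal threshold for small $\eta$.

Reparametrize by $\theta$. Assumption 1.1 holds by construction, and Assumption 1.2 holds with $H=f\partial_x\tau$. Assumption 1.3 holds because the root densities are $\sqrt{q(\cdot\mid x,d)}$ times bounded, continuously differentiable factors. The information about $\eta$ at $x$ is

$$p\omega_1^2\sigma_1^2+(1-p)\omega_0^2\sigma_0^2=V.$$

Therefore $\mathcal I=fV/(\theta')^2=H^2/(fV)$, which proves part 1.

Define $\mu(x)=\mu_0(\eta(x),x)$ on $\Theta$ and zero elsewhere, where $\eta(\cdot)$ is the inverse of $\theta(\cdot)$. Under $P_\theta$, both conditional means equal $\mu(\theta)$ at $X=\theta$. Subtracting $\mu(X)$ from the outcomes preserves regret, locality, and the conditions for (1), and it makes $K=fV=K^*$. This proves part 2.

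Finally, the sample mean of $\Gamma_i$ is a $\sqrt n$-consistent estimator of $\mathbb E[\tau(\eta,X)]$, whose derivative in $\eta$ is $-\mathbb E[V]<0$. Inverting this function estimates $\theta$ with error $O_p(n^{-1/2})$. Assumption 1.2 then gives part 3. ∎

### Corollary 4.1

By (2) and Theorem 4, $Q^e_\theta(\alpha)\sim c(\theta)[6\log(1/\alpha)]^{2/3}$. The first claim follows from Corollary 2.1.

Apply (9) and the portmanteau theorem to Theorem 1 with $\rho=0$, and let rational values decrease to $z$. For almost every $\theta$ at which it exists, the limit law gives mass at least

$$2(1-1/m)\Phi(-\sqrt{2m}\,z^{3/2})$$

to $(c(\theta)z^2,\infty)$, for all $z>0$ and $m\ge2$.

With $m=3$, its mean divided by $c(\theta)$ is at least

$$\int_0^\infty2z\cdot\tfrac43\,\Phi(-\sqrt6\,z^{3/2})\,dz=\tfrac23\,6^{-2/3}\,\mathbb E|N(0,1)|^{4/3}>0.167.$$

With $m=5$ and $z=0.285$, the mass exceeds $1/2$. The median is therefore at least $0.285^2c(\theta)>0.081\,c(\theta)$. ∎
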